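# A Dominance Solvable Distributed Mechanism for Energy Communities with Unknown Utility Curvature and Logarithmic Message Size per Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an energy community whose $N$ users share a bill with time-dependent prices over $T$ slots and a peak charge. The users face individual constraints and $L$ shared linear constraints, and they exchange messages only with their neighbors in a connected undirected network. Since utilities are private, a mechanism is useful only if adaptive behavior leads to its equilibrium. The published distributed mechanisms with such a guarantee need known bounds on the curvature of the utilities and messages of length linear in $N$.

We construct a deterministic, continuous mechanism that needs neither. Each user sends $O((T+L)\log N)$ real numbers per incident edge of a spanning tree. We assume differentiable, strictly concave utilities with a known bound on marginal values. We also assume a nondegeneracy condition, which for almost all constraint bounds holds for all such utilities. Iterated elimination of strictly dominated messages then leaves exactly one profile in the limit. This profile is efficient, budget balanced and individually rational. A learning path converges to it if and only if the path is adaptive, a class that includes fictitious play and best responses with unbounded delays. A variant handles public goods under similar assumptions. No convergence rate is proved.

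## I. Introduction

Many networked systems divide limited resources among agents whose utilities are private. Mechanism design supplies taxes under which the Nash equilibria (NE) of a message game give the optimal allocation. Agents who do not know each other's utilities cannot compute these equilibria, so they have to learn them.

Wei and Anastasopoulos [1] treat this problem for an energy community with a peak charge. They give a centralized mechanism, and a distributed one in which a user's tax depends only on messages from her neighborhood. Their learning result covers one prescribed algorithm for the centralized mechanism, with a step size tuned to a known strong concavity constant. They leave two problems open. One is learning in the distributed setting. The other is to design a mechanism together with a characterization of the algorithms that converge in it.

We answer both by making the induced game *dominance solvable*. In such a game, users need not agree on an algorithm or a clock. It is enough that each responds well to some belief based on recent play [2]. The difficulty is that these beliefs can mix messages from different dates in arbitrary ways. The mechanism must withstand this with short messages and without knowing how sharply demand reacts to price.

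### A. Contributions

The first three results hold under Assumptions 1–3 below: polyhedral constraints, differentiable and strictly concave utilities with a known bound on marginal values, and a nondegenerate optimum.

- We give a dominance solvable distributed mechanism on every connected undirected network with $N\ge2$. Its solution is efficient, budget balanced and individually rational (Theorems 1 and 2). Allocation equals demand, and there are no lotteries. No parameter depends on curvature, and second derivatives need not exist.
- A user of degree $d$ in a spanning tree sends $O(d(T+L)\log N)$ numbers, so the community sends $O(N(T+L)\log N)$ in total. Taxes are Lipschitz, and each payoff is strictly concave in the user's own message.
- We characterize the convergent learning paths exactly (Theorem 3).
- The same construction implements Lindahl allocations of public goods, when gradients are bounded and the optimum is unconstrained and lies in a known compact set (Theorem 4).

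As in [1], shared constraints and budget balance are guaranteed at equilibrium only.

### B. Related Literature

Chen [6] obtains stable mechanisms from supermodularity. Healy and Mathevet [3] obtain them from contractive best responses, with broadcast messages and known bounds on curvature. Jordan [7] proves instability results for general preferences. Our setting is quasi-linear.

The closest work is that of Sinha and Anastasopoulos [4]. Their distributed mechanisms are contractive. For $K$ goods, each agent sends $(N+1)K$ numbers, and the parameters are tuned to known upper and lower curvature bounds. We remove these bounds and reduce the total message size from order $N^2$ to order $N\log N$. On the other hand, [4] allows directed networks, needs no bound on marginal values, and gets geometric convergence of best responses. The distributed mechanisms of [1], [5] have message size proportional to degree, but come with no learning guarantee.

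Abreu and Matsushima [8] obtain virtual implementation by iterated dominance. Banerjee, Chen and Sun [9] implement in correlated equilibrium. Both use lotteries and finitely many states, and agents report entire type profiles.

Several of our tools come from optimization:

- The separating tests are adapted from projective splitting [10]. Its asynchronous version [11] uses a global coordination step and bounded delays.
- The reports that stay valid under averaging rest on Fitzpatrick's representation of monotone operators [12] and the transportation formula of [13].
- The correction step is a damped Polyak step [14].
- Averaging iterates to tolerate unbounded delays appears in [15], for a master–worker network with known smoothness.

Summary messages and quadratic penalties are taken from [1], [5]. The new ingredients are a hierarchy of summaries and an argument that holds its levels fixed one at a time (Lemma 4).

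## II. Model and Preliminaries

### A. Demand Management in Energy Communities

User $i\in\{1,\dots,N\}$ consumes $x^i\in\mathbb R^T$ and has a private utility $v^i(x^i)$. With total demand $X=\sum_i x^i$, slot prices $p$ and peak price $p_0\ge0$, the bill is

$$J(x)=p\cdot X+p_0\max_t X_t=\max_{q\in P}q\cdot X,\qquad P=\Big\{p+\mu:\ \mu\ge0,\ \sum_t\mu_t=p_0\Big\}.$$

The community's problem is

$$\text{maximize }\sum_i v^i(x^i)-J(x)\quad\text{subject to}\quad x^i\in\mathcal X^i\ \ \forall i,\qquad \sum_iA^ix^i\le b. \tag{1}$$

**Assumption 1.** Each $\mathcal X^i$ is a bounded set that contains $0$ and is given by finitely many linear inequalities. Also $b\in\mathbb R^L_+$. All constraints and prices are public.

**Assumption 2.** Each $v^i$ is differentiable and strictly concave on a convex neighborhood of $\mathcal X^i$. The planner knows a number $R$ with $|\partial v^i/\partial x^i_t|\le R$ at all feasible allocations.

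Utilities need not be separable over time. Problem (1) has a unique solution $x^*$. As in [1], replace the maximum in $J$ by a variable $w$ with *peak constraints* $X_t\le w$. The KKT conditions then give $q\in P$ and $\nu\in\mathbb R^L_+$ such that

$$x^{i*}\in\arg\max_{x\in\mathcal X^i}\{v^i(x)-q\cdot x-\nu\cdot A^ix\},\qquad q\cdot X^*=J(x^*),\qquad \nu\cdot\Big(\sum_iA^ix^{i*}-b\Big)=0. \tag{2}$$

**Assumption 3.** At the optimum, at least one of the following holds.

(a) The active individual, shared and peak constraints have linearly independent normals.

(b) No individual constraint is active.

Condition (a) holds for all utilities at once, unless the right-hand sides of the individual and shared constraints lie in one of finitely many hyperplanes. Indeed, a linear relation among active normals forces the same relation among their right-hand sides, and the peak normals alone are independent.

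For degenerate data, the planner can secure (b) by listing every constraint as shared, as [1] does. Each $\mathcal X^i$ is then replaced by a slightly larger polytope, at the cost of a larger $L$.

### B. Mechanism Design Preliminaries

A mechanism gives each user a compact message space $\mathcal M^i$, an allocation $\hat x^i(m)$ and a tax $\hat t^i(m)$. Her payoff is $u^i(m)=v^i(\hat x^i(m))-\hat t^i(m)$. The users are the vertices of a connected undirected graph. The mechanism is *distributed* if $\hat x^i$ and $\hat t^i$ depend only on the messages of $i$ and her neighbors.

A *belief* of user $i$ is a Borel probability measure on $\mathcal M^{-i}$. It may correlate the other users' messages.

Set $E^i_0=\mathcal M^i$. Obtain $E^i_{k+1}$ from $E^i_k$ by deleting each message that is strictly dominated against $E_k^{-i}$ by a message of $\mathcal M^i$. The game is *dominance solvable* if $\bigcap_k\prod_iE^i_k$ is a single profile.

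A product $S=\prod_iS^i$ of nonempty compact sets is *self-justifying* if every message in each $S^i$ is a best response to some belief on $S^{-i}$. Thus $m$ is a NE exactly when $\{m\}$ is self-justifying. All norms below are Euclidean unless marked otherwise.

## III. The Distributed Mechanism

Each user pays a linear price and a quadratic charge on the community's imbalance. She sees the rest of the community through $O(\log N)$ summaries of disjoint groups. A summary is averaged with its neighboring copies. It is corrected only when reports show that the correction cannot move it away from its proper value.

### A. Message Exchange Network

**Loads and prices.** Define the *load* of user $i$ by

$$g^i(x)=(x,\ A^ix-b/N)\in\mathbb R^{T+L}.$$

Let $W$ be the span of all the vectors $g^i(x)$, $x\in\mathbb R^T$, and let $K=\dim W\le T+L$.

Consider the matrix of all individual and shared constraints. Let $\sigma>0$ be the least singular value among its submatrices of linearly independent rows. Put

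$$\Lambda=\frac{\sqrt{NT}\,(R+\|p\|_\infty+p_0)}{\sigma},\qquad \Pi=\mathrm{Proj}_W\big(P\times[0,\Lambda]^L\big),\qquad \rho=2+2\sum_i\max_{\mathcal X^i}|g^i|.$$

**Seats.** A depth-first walk around a spanning tree has $n=2N-1$ positions, which we call *seats*. A seat is owned by the user visited there. Consecutive seats have distinct, adjacent owners. A user of tree degree $d$ owns at most $d+1$ seats.

Each seat $j$ carries a compact convex set $Z_j\subset W$ and a concave function $V_j$ on it.

- The first seat of user $i$ is her *demand seat*. Here $Z_j=g^i(\mathcal X^i)$ and $V_j(g^i(x))=v^i(x)$.
- Seat $n$ is the *supply seat*. Here $Z_n=\{\xi\in W:|\xi|\le\rho/2\}$ and $V_n(\xi)=\min_{\lambda\in\Pi}\lambda\cdot\xi$.
- Every other seat is a *relay*, with $Z_j=\{0\}$ and $V_j=0$.

Only the functions at demand seats are private.

**Blocks.** Split $[n]=\{1,\dots,n\}$ into a left and a right interval whose sizes differ by at most one. Repeat until only single seats remain. All intervals obtained, including $[n]$, are *blocks*. A block $B$ with at least two seats is *proper*, and its left and right halves are $B'$ and $B''$. Each seat lies in at most $h=\lceil\log_2n\rceil$ proper blocks.

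### B. The Message Space

A user sends a message $m_j$ for each seat $j$ that she owns. It contains:

1. a price $\lambda_j\in\Pi$;
2. for each proper block $B\ni j$, a *summary* $y_j^B\in Y=\{\xi\in W:|\xi|\le\rho\}^2$, whose two components estimate the total loads of $B'$ and $B''$;
3. for each proper block $B$ with $j\in B''$, a *copy* $r^B_j\in\mathcal R^{B'}$ of the report of $B'$, defined below;
4. at the demand seat of user $i$, a demand $x^i\in\mathcal X^i$.

Items 1–3 are called *forecasts* and are collected in a vector $f_j$. The following quantities are known functions of one seat's message.

**Inputs.** For a block $B\ni j$, let

$$a^B_j=\lambda_j+\sum_{\text{blocks }C\supsetneq B}\big(\text{the component of }y^C_j\text{ for the half of }C\text{ not containing }j\big).$$

Write $a_j=a_j^{\{j\}}$.

**Seat loads.** At the demand seat of user $i$, let $\xi_j=g^i(x^i)$. At any other seat, let $\xi_j$ be the maximizer of $V_j(\xi)-a_j\cdot\xi-\frac12|\xi|^2$ on $Z_j$.

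**Reports.** The report of a block is a triple in $W\times W\times\mathbb R$, computed at its last seat. For a single seat,

$$\mathrm{Rep}^{\{j\}}=\big(\xi_j,\ a_j+\xi_j,\ (a_j+\xi_j)\cdot\xi_j\big).$$

For a proper block $B$ with last seat $e$, write $(\xi',\pi',c')=r^B_e$ and $(\xi'',\pi'',c'')=\mathrm{Rep}^{B''}(m_e)$. Then

$$\mathrm{Rep}^B=\big(\xi'+\xi'',\ \pi',\ c'+c''-\rho|\pi'-\pi''|\big). \tag{3}$$

Let $\mathcal R^B$ be a closed ball that contains all values of $\mathrm{Rep}^B$. These balls are chosen in increasing order of block size.

**Tests.** With the same notation, define for $(y',y'')\in W^2$

$$\Psi^B(y',y'')=c'+c''-\pi'\cdot y'-\pi''\cdot y''+(a_e^B+y'+y'')\cdot(y'+y''-\xi'-\xi''). \tag{4}$$

With $(\xi,\pi,c)=\mathrm{Rep}^{[n]}(m_n)$, define $\Psi^0(\lambda)=c-\lambda\cdot\xi$. The reports and the input are treated as constants, so both tests are smooth convex functions of their displayed arguments.

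**Outputs.** For a compact convex set $Z$ and $z\in Z$, put

$$\mathrm{Step}_Z(z;\Psi)=\mathrm{Proj}_Z\left(z-\frac{\Psi(z)^+}{1+|\nabla\Psi(z)|^2}\nabla\Psi(z)\right),$$

where $s^+=\max\{s,0\}$. At the last seat $e$ of a proper block $B$, let $\hat y^B_e=\mathrm{Step}_Y(y^B_e;\Psi^B)$. At its other seats, let $\hat y_j^B=y^B_j$. Similarly, $\hat\lambda_n=\mathrm{Step}_\Pi(\lambda_n;\Psi^0)$, and $\hat\lambda_j=\lambda_j$ for $j<n$.

### C. The Allocation and Tax Functions

Every forecast has a *target*, determined by the adjacent seats.

| Forecast | Target |
|---|---|
| $\lambda_j$ | the average of $\hat\lambda_{j'}$ over $j'\in\{j-1,j+1\}\cap[n]$ |
| $y^B_j$ | the average of $\hat y^B_{j'}$ over $j'\in\{j-1,j+1\}\cap B$ |
| $r^B_j$ | $\mathrm{Rep}^{B'}(m_{j-1})$ if $j-1\in B'$, and $r^B_{j-1}$ otherwise |

Let $\tau_j$ be the vector of targets for $f_j$. At the demand seat $j$ of user $i$, obtain $\tilde\lambda^i$ and $\tilde a^i$ from $\lambda_j$ and $a_j$ by replacing each forecast with its target. The allocation is $\hat x^i(m)=x^i$, and the tax is

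$$\hat t^i(m)=\tilde\lambda^i\cdot g^i(x^i)+\tfrac12\big|g^i(x^i)+\tilde a^i-\tilde\lambda^i\big|^2+\sum_{j\text{ owned by }i}|f_j-\tau_j|^2. \tag{5}$$

The three terms are the payment for the user's load, the charge on the estimated imbalance, and the penalty for forecast errors.

A user's targets depend only on her neighbors' messages, so the mechanism is distributed. The taxes are Lipschitz, because they are built from norms, projections, proximal maps and smooth functions on compact sets. A user of tree degree $d$ has message dimension at most

$$T+(d+1)\big(K+(4K+1)h\big). \tag{6}$$

### D. Properties

For $\lambda\in W$, let

$$D_j(\lambda)=\arg\max_{\xi\in Z_j}\{V_j(\xi)-\lambda\cdot\xi\},\qquad D_B(\lambda)=\sum_{j\in B}D_j(\lambda).$$

**Lemma 1.** *Under Assumptions 1–3, the following hold.*

*(D1) If $\zeta\in D_j(\lambda)$ and $\xi\in D_j(\pi)$, then $(\pi-\lambda)\cdot(\xi-\zeta)\le0$. Every element of every $D_B(\lambda)$ has norm at most $\rho$.*

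*(D2) For each block $B$ and $a\in W$, exactly one vector $(\zeta_j)_{j\in B}$ satisfies $\zeta_j\in D_j\big(a+\sum_{j'\in B}\zeta_{j'}\big)$ for all $j\in B$.*

*(D3) Exactly one $\lambda^*\in W$ satisfies $0\in D_{[n]}(\lambda^*)$, and it lies in $\Pi$.*

*Moreover, $\lambda^*=\mathrm{Proj}_W(q,\nu)$ for a pair satisfying (2), and $D_j(\lambda^*)=\{g^i(x^{i*})\}$ at the demand seat of user $i$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Each payoff is strictly concave in the user's own message. The best response to a belief is unique and weakly continuous in that belief. At each of the user's seats it satisfies*

$$f_j=\mathbb E\,\tau_j,\qquad \xi_j\in D_j(a_j+\xi_j). \tag{7}$$

*Proof.* Up to terms that user $i$ does not control, her expected payoff is

$$v^i(x^i)-\mathbb E\tilde a^i\cdot g^i(x^i)-\tfrac12|g^i(x^i)|^2-\sum_j|f_j-\mathbb E\tau_j|^2 .$$

This is strictly concave. Each target lies in the convex set allowed for its forecast, so $f_j=\mathbb E\tau_j$ at the maximum. Inputs are linear in forecasts, and hence $a_j=\mathbb E\tilde a^i$ at the demand seat.

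At every seat, therefore, $\xi_j$ maximizes $V_j(\xi)-a_j\cdot\xi-\frac12|\xi|^2$ on $Z_j$. The first-order condition is the inclusion in (7). Continuity follows from compactness and uniqueness. ∎

Reports may be old, and beliefs may average them. The next notion describes what remains true of them. A triple $(\xi,\pi,c)$ is *valid for $B$* if

$$c\le\pi\cdot\zeta+\lambda\cdot(\xi-\zeta)\qquad\text{for all }\lambda\in W\text{ and }\zeta\in D_B(\lambda). \tag{8}$$

A seat message is *sound* if $\xi_j\in D_j(a_j+\xi_j)$ and each of its copies $r^B_j$ is valid for $B'$.

**Lemma 3.** *Every report computed from a sound message is valid. Every seat message that occurs in a self-justifying set is sound.*

*Proof.* See Appendix B. ∎

A *closed family on a block $B$* consists of nonempty compact sets $S_j$, $j\in B$, of sound seat messages with the following property. For each $m_j\in S_j$, there are probability measures on the sets $S_{j'}$, $j'\in\{j-1,j+1\}\cap B$, under which every $y_j^C$ and $r_j^C$ with $C\subseteq B$ equals its expected target.

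The targets of $y^C_j$ and $r^C_j$ involve only seats of $C$. A closed family on $B$ thus restricts to a closed family on each half. The main lemma says that the input of a block determines everything inside it.

**Lemma 4.** *Suppose that all messages of a closed family on $B$ have the same input $a^B_j=a$. Let $(\zeta_j)$ be given by (D2), and write $\zeta_C=\sum_{j\in C}\zeta_j$ and $\pi=a+\zeta_B$. Then, throughout the family,*

$$\xi_j=\zeta_j,\qquad y^C_j=(\zeta_{C'},\zeta_{C''}),\qquad r^C_j=(\zeta_{C'},\pi,\pi\cdot\zeta_{C'})$$

*for the proper blocks $C\subseteq B$ for which these forecasts are defined. Also, $\mathrm{Rep}^B=(\zeta_B,\pi,\pi\cdot\zeta_B)$.*

*Proof.* The idea is to select the summary farthest from its correct value. Since forecasts are averages, messages with this summary can be justified only by messages with the same summary. Among them both halves have constant inputs, so induction makes their reports exact. Exact reports would trigger a correction unless the summary is already correct. The details are in Appendix C. ∎

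**Theorem 1 (Dominance Solvability).** *Let the network be connected and undirected, let $N\ge2$, and let Assumptions 1–3 hold. The game induced by (5) has exactly one self-justifying set, and it consists of one profile $m^*$. The game is dominance solvable with solution $m^*$, which is its unique NE, and $\hat x(m^*)=x^*$.*

*Proof.* See Appendix D. ∎

**Theorem 2 (Budget Balance and Individual Rationality).** *Under the hypotheses of Theorem 1, $\sum_i\hat t^i(m^*)=J(x^*)$, and $u^i(m^*)\ge v^i(0)$ for every user $i$.*

*Proof.* By Appendix D, at $m^*$ every price is $\lambda^*$, the summaries are correct, and the seat loads sum to zero. Forecasts equal their targets by (7). The last two terms of (5) therefore vanish, and

$$\hat t^i(m^*)=\lambda^*\cdot g^i(x^{i*})=q\cdot x^{i*}+\nu\cdot(A^ix^{i*}-b/N).$$

By (2), these taxes sum to $J(x^*)$. Comparing $x^{i*}$ with $0$ in (2) gives $u^i(m^*)\ge v^i(0)+\nu\cdot b/N\ge v^i(0)$. ∎

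## IV. Learning in the Distributed Mechanism

Let $m(0),m(1),\dots$ be a path of message profiles. At round $k$, a user can form a belief by drawing a date before $k$ for each other user and taking the message sent at that date. The dates may have any joint distribution. Only the neighbors' messages need to be observed.

The path is *adaptive* if every user has such beliefs with two properties.

1. For each fixed $s$, the probability of drawing some date earlier than $s$ tends to zero as $k\to\infty$.
2. Her message $m^i(k)$ is an $\varepsilon_k$-best response to her belief, where $\varepsilon_k\to0$.

This is a version of the notion of Milgrom and Roberts [2], and the proof below follows their argument.

**Theorem 3.** *Under the hypotheses of Theorem 1, a path converges to $m^*$ if and only if it is adaptive.*

*Proof.* Suppose the path is adaptive, and let $S^i$ be the set of limit points of $m^i(k)$. It is nonempty and compact.

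Fix a point of $S^i$. Choose a subsequence along which $m^i(k)$ tends to this point and the beliefs of user $i$ converge weakly. Every neighborhood of $S^{-i}$ contains all combinations of sufficiently late messages. By property 1, the limit belief is therefore supported on $S^{-i}$. By property 2 and continuity, the chosen point is a best response to it. Hence $\prod_iS^i$ is self-justifying, and it equals $\{m^*\}$.

Conversely, suppose $m(k)\to m^*$. Since $m^*$ is a NE and payoffs are uniformly continuous, $m^i(k)$ is an $o(1)$-best response to $m^{-i}(k-1)$. ∎

In particular, play converges from every initial profile if each user follows any one of these rules:

- best response to the previous round, or to a moving window;
- fictitious play;
- maximization of cumulative payoff minus a regularizer of size $o(k)$;
- best response at arbitrary times and with arbitrary delays, provided that she revises infinitely often and old observations are eventually replaced.

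Different users may follow different rules.

## V. A Mechanism for Public Goods

Suppose instead that the users choose the level $z\in\mathbb R^K$ of a shared facility at cost $\kappa\cdot z$. As in [4], each user is assigned a level $x^i$, and these levels need agree only at equilibrium.

**Theorem 4.** *Let the network be connected and undirected, with $N\ge 2$. Let each $v^i$ be differentiable and strictly concave on $\mathbb R^K$, with $|\nabla v^i|\le R$ for a known $R$. Suppose that $\sum_iv^i(z)-\kappa\cdot z$ has a maximizer $z^*$ over $\mathbb R^K$, lying in a known compact convex set $\Pi$.*

*Then one deterministic distributed mechanism, with $O(K\log N)$ numbers per incident tree edge, is dominance solvable for all such utilities. At its solution, user $i$ receives $z^*$ and pays $\nabla v^i(z^*)\cdot z^*$. This outcome is budget balanced and individually rational, and the conclusion of Theorem 3 holds.*

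*Proof.* Take $W=\mathbb R^K$ and $\rho=NR+|\kappa|$. Define the seat loads and the maps $D_j$ as follows.

| Seat | Load $\xi_j$ | $D_j(\lambda)$ |
|---|---|---|
| demand seat of user $i$ | $x^i-a_j$ | $\{\nabla v^i(\lambda)\}$ |
| supply seat | $-\kappa$ | $\{-\kappa\}$ |
| relay | $0$ | $\{0\}$ |

Let $x^i$ range over a closed ball that contains every point within distance $R$ of a possible input. Replace the first two terms of (5) by

$$(\tilde\lambda^i-\tilde a^i)\cdot x^i+\tfrac12|x^i-\tilde\lambda^i|^2 .$$

The rest of the mechanism is unchanged.

In a best response, $f_j=\mathbb E\tau_j$ as before, and $x^i$ maximizes $v^i(x)-\frac12|x-a_j|^2$. The unconstrained maximizer lies in the ball and satisfies $x^i-a_j=\nabla v^i(x^i)$. So Lemma 2 holds.

Property (D1) follows from concavity and the gradient bound. Property (D2) holds because $\pi=a+\zeta_B$ must be the unique maximizer of a concave function minus $\frac12|\pi-a|^2$, and $\pi$ determines each $\zeta_j$. Property (D3) holds with $\lambda^*=z^*$.

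Appendices B–D and the proof of Theorem 3 use only these facts to identify the forecasts and loads. At the solution, $x^i=a_j+\xi_j=z^*$ and $\tilde\lambda^i-\tilde a^i=\nabla v^i(z^*)$. The taxes sum to $\kappa\cdot z^*$. Concavity gives $v^i(z^*)-\nabla v^i(z^*)\cdot z^*\ge v^i(0)$. ∎

## VI. A Concrete Example

Take three users on the path $1-2-3$. The walk $1,2,3,2,1$ gives five seats. Seats 1, 2 and 3 are demand seats, seat 4 is a relay, and seat 5 supplies. Split $[5]$ into $\{1,2,3\}$ and $\{4,5\}$, and split $\{1,2,3\}$ into $\{1,2\}$ and $\{3\}$. The input at seat 2 is its price plus its summaries of $\{4,5\}$, $\{3\}$ and $\{1\}$.

To see the role of the tests, let $T=1$, $L=0$ and $v^i(x)=-x^2/4$ on $[-10,10]$. A user with input $a$ demands $-2a/3$ when this is feasible. Hold the price and the supply load at zero. If summaries simply copied demands, a common demand $\delta$ would produce the response $-4\delta/3$, and errors would grow.

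Now consider the block $\{1,2\}$ with input $0$. Its correct summary is $(0,0)$. At the summary $(3,3)$, both users demand $-2$ and report $(-2,1,-2)$. The test is

$$\Psi(y',y'')=-4-(y'+y'')+(y'+y'')(y'+y''+4).$$

Here $\Psi(3,3)=50$, and the output is approximately $(1.34,1.34)$. For the same reports, $\Psi(0.25,0.25)<0$, so they would not disturb a summary that is already this close.

Averaging the opposite reports $(-2,1,-2)$ and $(2,-1,-2)$ gives $(0,0,-2)$. The last entry distinguishes this mixture from the exact report $(0,0,0)$.

## VII. Conclusions

Under Assumptions 1–3, the optimal allocation of an energy community can be implemented by iterated strict dominance on any connected undirected network. The mechanism is deterministic and uses no information about curvature. Its message size per link is $O((T+L)\log N)$, and its convergent learning paths are exactly the adaptive ones.

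The proof uses compactness and gives no rate, so convergence may be slow. It does not cover arbitrary no-regret rules, or users who sacrifice current payoff to steer the learning of others. We do not know whether the factor $\log N$, or Assumption 3, can be removed.

## Appendix

### A. Proof of Lemma 1

**(D1).** Adding the two optimality inequalities gives the first claim. The second holds because $\sum_j\max_{Z_j}|\xi|\le\rho$.

**(D2).** The inclusions are the necessary and sufficient conditions for maximizing the continuous concave function

$$\sum_{j\in B}V_j(\zeta_j)-a\cdot\zeta_B-\tfrac12|\zeta_B|^2,\qquad \zeta_B=\sum_{j\in B}\zeta_j,$$

over $\prod_{j\in B} Z_j$. A maximizer exists by compactness.

By strict concavity, two maximizers have the same total $\zeta_B$ and agree at every demand seat. They also agree at relays. Since $B$ has at most one supply seat, they coincide.

**(D3), existence.** Take KKT multipliers for (1). The stacked vector $(\nabla v^i(x^{i*})-q)_i$ is a nonnegative combination of the normals of active individual and shared constraints. By Carathéodory's theorem for cones, these normals can be chosen linearly independent. The vector has norm at most $\sigma\Lambda$, so the coefficients are at most $\Lambda$. Thus (2) has a solution with $\nu\in[0,\Lambda]^L$. Put $\lambda^*=\mathrm{Proj}_W(q,\nu)\in\Pi$.

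By (2) and strict concavity, $D_j(\lambda^*)=\{g^i(x^{i*})\}$ at the demand seat of user $i$. Let

$$G=\sum_ig^i(x^{i*})=\Big(X^*,\ \sum_iA^ix^{i*}-b\Big).$$

Then $|G|<\rho/2$, and (2) gives $\lambda^*\cdot G=J(x^*)=\max_{\lambda\in\Pi}\lambda\cdot G$. The function $V_n(\xi)-\lambda^*\cdot\xi$ is therefore nonpositive and vanishes at $-G$. Hence $-G\in D_n(\lambda^*)$, and $0\in D_{[n]}(\lambda^*)$.

**(D3), uniqueness.** Suppose $\zeta_j\in D_j(\lambda)$ and $\sum_j\zeta_j=0$. Then $(\zeta_j)$ maximizes $\sum_jV_j$ subject to zero total load. This maximizer is unique, by the argument for (D2). So $\zeta_j=g^i(x^{i*})$ at demand seats, and $\zeta_n=-G$.

The point $-G$ is interior to $Z_n$. It therefore maximizes the concave, positively homogeneous function $\min_{\lambda'\in\Pi}\lambda'\cdot\xi-\lambda\cdot\xi$ over all of $W$, and the maximum is zero. Separation gives $\lambda\in\Pi$, and the value at $-G$ gives $\lambda\cdot G=J(x^*)$.

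Write $\lambda=\mathrm{Proj}_W(\bar q,\bar\nu)$ with $\bar q\in P$ and $\bar\nu\ge0$. We have $\bar q\cdot X^*\le J(x^*)$ and $\bar\nu\cdot(\sum_iA^ix^{i*}-b)\le0$. Their sum is $J(x^*)$, so both are equalities. Thus $(\bar q,\bar\nu)$ satisfies (2), and it extends to KKT multipliers of (1).

Under Assumption 3(a), these multipliers are unique, so $\lambda=\lambda^*$. Under Assumption 3(b), condition (2) gives

$$\lambda\cdot g^i(x)=\nabla v^i(x^{i*})\cdot x-\frac{\bar\nu\cdot b}{N},\qquad \bar\nu\cdot b=\sum_i\nabla v^i(x^{i*})\cdot x^{i*}-J(x^*).$$

These values do not depend on the choice of multipliers. The vectors $g^i(x)$ span $W$, so again $\lambda=\lambda^*$. ∎

### B. Proof of Lemma 3

For a single seat, the report has $\xi\in D_j(\pi)$ and $c=\pi\cdot\xi$. Inequality (8) is then (D1).

Suppose the two triples in (3) are valid. Let $\zeta=\zeta'+\zeta''$ with $\zeta'\in D_{B'}(\lambda)$ and $\zeta''\in D_{B''}(\lambda)$. Adding the two instances of (8) gives

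$$c'+c''\le\pi'\cdot\zeta+(\pi''-\pi')\cdot\zeta''+\lambda\cdot(\xi'+\xi''-\zeta).$$

Since $|\zeta''|\le\rho$, the triple (3) is valid. Induction on block size proves the first claim.

For the second claim, induct on the seat $j$. The inclusion required for soundness holds by Lemma 2. Seat 1 has no copies. By (7), a copy at seat $j>1$ is an expectation of copies or reports from messages at seat $j-1$ in the same self-justifying set. These are valid by induction and the first claim. Each inequality (8) is affine in $(\xi,\pi,c)$, so the expectation is valid. ∎

### C. Proof of Lemma 4

We first record a property of the step. If $\Psi$ is smooth and convex, and $z^*\in Z$ satisfies $\Psi(z^*)\le0$, then

$$|\mathrm{Step}_Z(z;\Psi)-z^*|^2\le|z-z^*|^2-\frac{(\Psi(z)^+)^2}{1+|\nabla\Psi(z)|^2}. \tag{9}$$

This is immediate when $\Psi(z)\le0$. Otherwise, let $\theta=\Psi(z)/(1+|\nabla\Psi(z)|^2)$. Convexity gives $\nabla\Psi(z)\cdot(z-z^*)\ge\Psi(z)$, and $\theta^2|\nabla\Psi(z)|^2\le\theta\Psi(z)$. Expanding the square and using that projection is nonexpansive proves (9).

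Now induct on $|B|$. For a single seat, soundness and (D2) give the result. Let $B$ be proper, with last seat $e$, and put $y^*=(\zeta_{B'},\zeta_{B''})$. By (D1), $y^*\in Y$.

For any $m_e\in S_e$, the two triples in (4) are valid, by soundness and Lemma 3. Apply (8) to them with $\lambda=\pi$ and with the loads $\zeta_{B'}$ and $\zeta_{B''}$. The sum of the two inequalities is $\Psi^B(y^*)\le0$. Hence (9) applies with $z^*=y^*$.

**Step 1: fixing the summary.** Among all values of $y^B_j$ in the family, choose a value $\bar y=(\bar y',\bar y'')$ farthest from $y^*$. Let $\delta=|\bar y-y^*|$, and define the compact sets

$$\bar S_j=\{m_j\in S_j:\ y^B_j=\bar y\}.$$

By (9), every output $\hat y^B_j$ in the family is within distance $\delta$ of $y^*$.

A message with output $\bar y$ belongs to $\bar S_j$. This is clear for $j\ne e$. For $j=e$, inequality (9) forces $\Psi^B(y^B_e)\le0$. The step then does not move, so $y^B_e=\bar y$ and $\Psi^B(\bar y)\le0$.

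Take $m_j\in\bar S_j$ and the measures that justify it. Choose an adjacent seat in $B$ uniformly at random, draw its message from the corresponding measure, and let $\hat y$ be its output. Then $\mathbb E\hat y=\bar y$, and so

$$\mathbb E|\hat y-\bar y|^2=\mathbb E|\hat y-y^*|^2-\delta^2\le0.$$

The measure at each adjacent seat $j'\in B$ is thus concentrated on messages with output $\bar y$, and hence on $\bar S_{j'}$.

Some $\bar S_j$ is nonempty, and $B$ is an interval. So all the sets $\bar S_j$ are nonempty, and they form a closed family on $B$. Applying the argument to $j=e-1$ shows that

$$\Psi^B(\bar y)\le0\quad\text{for some }m_e\in\bar S_e. \tag{10}$$

**Step 2: exact reports.** In the family $(\bar S_j)$, the half $B'$ has constant input $a+\bar y''$, and $B''$ has constant input $a+\bar y'$. By induction, their seat loads are constant, and their reports are constants $(\xi',\pi',\pi'\cdot\xi')$ and $(\xi'',\pi'',\pi''\cdot\xi'')$. Here $\xi'$ and $\xi''$ are the total loads of the halves, and

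$$\pi'=a+\bar y''+\xi',\qquad \pi''=a+\bar y'+\xi''.$$

The seat loads lie in $D_j(\pi')$ on $B'$ and in $D_j(\pi'')$ on $B''$.

The copy $r^B_j$ at the first seat of $B''$ is an expectation of the constant report of $B'$, so it equals that report. Moving right through $B''$ gives the same conclusion for every copy, including $r_e^B$.

**Step 3: the test.** Put $\bar\pi=a+\bar y'+\bar y''$. Substitution in (4) gives, for every $m_e\in\bar S_e$,

$$\Psi^B(\bar y)=(\pi'-\bar\pi)\cdot(\xi'-\bar y')+(\pi''-\bar\pi)\cdot(\xi''-\bar y'')=|\xi'-\bar y'|^2+|\xi''-\bar y''|^2.$$

By (10), $\bar y=(\xi',\xi'')$. Hence $\pi'=\pi''=a+\xi'+\xi''$, and the seat loads solve (D2) for $B$ and $a$. By uniqueness, they equal $(\zeta_j)$.

It follows that $\bar y=y^*$ and $\delta=0$. Thus $\bar S_j=S_j$ for all $j$. The remaining claims follow from the induction hypothesis, Step 2 and (3), since $\pi'=\pi''=\pi$. ∎

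### D. Proof of Theorem 1

**Uniqueness.** Let $S$ be self-justifying, and let $S_j$ be its projection on seat $j$. By Lemmas 2 and 3, these sets form a closed family on $[n]$. The justifying measures can be taken to be marginals of the users' beliefs. Under the same measures, each $\lambda_j$ also equals its expected target.

Apply (8) to $\mathrm{Rep}^{[n]}$ with $\lambda=\lambda^*$ and $\zeta=0$. This gives $\Psi^0(\lambda^*)\le0$ for every $m_n\in S_n$.

Choose a price $\bar\lambda$ in the family farthest from $\lambda^*$. Step 1 of Appendix C now applies with $\lambda_j,\hat\lambda_j,\Psi^0,\lambda^*$ in place of $y^B_j,\hat y^B_j,\Psi^B,y^*$. It shows that the messages with $\lambda_j=\bar\lambda$ form a closed family on $[n]$, and that one of its messages at seat $n$ has $\Psi^0(\bar\lambda)\le0$.

This family has constant input $\bar\lambda$. By Lemma 4, its report is $(\xi,\bar\lambda+\xi,(\bar\lambda+\xi)\cdot\xi)$ for some $\xi\in D_{[n]}(\bar\lambda+\xi)$. Therefore $\Psi^0(\bar\lambda)=|\xi|^2$, and $\xi=0$. By (D3), $\bar\lambda=\lambda^*$. Since $\bar\lambda$ was farthest from $\lambda^*$, every price in $S$ equals $\lambda^*$.

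Lemma 4 now applies to the whole family. It determines every summary, copy and seat load, independently of $S$, and these determine the demands. Hence $S=\{m^*\}$ for one fixed profile $m^*$.

The loads in (D3) sum to zero, so they solve (D2) for $[n]$ and $\lambda^*$. They are therefore the loads at $m^*$. By Lemma 1, $\hat x(m^*)=x^*$.

**Existence and elimination.** Let $E^{-i}\subseteq\mathcal M^{-i}$ be nonempty and compact, and fix $m^i$. The function

$$F(\tilde m^i,\mu)=\mathbb E_\mu\big[u^i(\tilde m^i,\cdot)-u^i(m^i,\cdot)\big]$$

is continuous, concave in $\tilde m^i\in\mathcal M^i$, and affine in the belief $\mu$ on $E^{-i}$. Both domains are compact and convex. The minimax theorem [16] gives

$$\max_{\tilde m^i}\min_\mu F=\min_\mu\max_{\tilde m^i}F.$$

The left side is positive exactly when $m^i$ is strictly dominated against $E^{-i}$. The right side is positive exactly when $m^i$ is a best response to no belief on $E^{-i}$.

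By induction, $E^i_{k+1}$ is therefore the set of best responses to beliefs on $E_k^{-i}$. By Lemma 2, these decreasing sets are nonempty and compact. So are their intersections $E^i_\infty$.

A message in $E^i_\infty$ is a best response to a belief $\mu_k$ on $E_k^{-i}$ for every $k$. Any weak limit point of $(\mu_k)$ is supported on $E^{-i}_\infty$ and has the same best response. Thus $\prod_iE^i_\infty$ is self-justifying, and it equals $\{m^*\}$.

In particular, $m^*$ is a NE. It is the only one, because every NE is self-justifying. ∎

## References

[1] X. Wei and A. Anastasopoulos, "Mechanism design for demand management in energy communities," arXiv:2012.00952, 2020.

[2] P. Milgrom and J. Roberts, "Adaptive and sophisticated learning in normal form games," *Games and Economic Behavior*, vol. 3, 1991.

[3] P. J. Healy and L. Mathevet, "Designing stable mechanisms for economic environments," *Theoretical Economics*, vol. 7, pp. 609–661, 2012.

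[4] A. Sinha and A. Anastasopoulos, "Distributed mechanism design with learning guarantees," arXiv:1703.05641, 2017.

[5] N. Heydaribeni and A. Anastasopoulos, "Distributed mechanism design for network resource allocation problems," arXiv:1904.01222, 2019.

[6] Y. Chen, "A family of supermodular Nash mechanisms implementing Lindahl allocations," *Economic Theory*, vol. 19, 2002.

[7] J. S. Jordan, "Instability in the implementation of Walrasian allocations," *Journal of Economic Theory*, vol. 39, 1986.

[8] D. Abreu and H. Matsushima, "Virtual implementation in iteratively undominated strategies: Complete information," *Econometrica*, vol. 60, 1992.

[9] S. Banerjee, Y.-C. Chen and Y. Sun, "Correlated equilibrium implementation: Navigating toward social optima with learning dynamics," arXiv:2506.03528, 2025.

[10] J. Eckstein and B. F. Svaiter, "General projective splitting methods for sums of maximal monotone operators," *SIAM Journal on Control and Optimization*, vol. 48, 2009.

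[11] P. L. Combettes and J. Eckstein, "Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions," arXiv:1507.03291, 2015.

[12] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, 1988.

[13] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, "ε-enlargements of maximal monotone operators: Theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999.

[14] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, 1969.

[15] K. Mishchenko, F. Iutzeler and J. Malick, "A distributed flexible delay-tolerant proximal gradient algorithm," arXiv:1806.09429, 2018.

[16] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, 1958.
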